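# Accuracy versus Sidelobe Level in Multi-Frequency Interferometry Ranging: Asymptotic Limit and Frequency Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—For multi-frequency interferometry (MFI) with bandwidth $B$, Wei and Qi minimized the moderate-SNR mean squared error (MMSE) in two cases: over the orderings of given frequency spacings, and over all patterns when the range is known to within $c/(2B)$. We solve the problem asymptotically over all patterns, with a sidelobe constraint in place of this prior knowledge. Let $N\to\infty$ frequencies be taken from a grid of $M$ steps, where $M/N\to\infty$ and $M\le e^{rN}$ for a rate $r$ below an explicit threshold. Suppose that the sidelobe amplitude, counted from the offset $c/B$, must not exceed $\operatorname{sech}A$ over the whole unambiguous range, where $0<A<\pi$. Then the least MMSE is asymptotically $A/\tanh A$ times the unconstrained minimum. The optimal frequency distribution is unique, and the min-error ordering of Wei and Qi cannot approach it. On sufficiently fine grids, a closed-form pattern attains the limit over $e^{\Theta(\sqrt N)}$ resolution cells, and a deterministic polynomial-time pattern attains it over $e^{\Theta(N)}$ cells. We also determine the true MSE of the least-squares estimator for these patterns at fixed Gaussian phase noise, when the exponential growth rate of the range is small enough. If the carrier phase is fitted, or the carrier-to-bandwidth ratio grows faster than $\sqrt N$, an exponentially large search range costs asymptotically nothing in accuracy.

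**Index Terms**—Multi-frequency interferometry, frequency pattern, MSE, outlier, unambiguous measurement range, van der Maas function, primes.

## I. Introduction

An MFI system recovers a distance from the wrapped phases observed at $N$ frequencies. Which frequencies should it use? A designer has three aims.

- The unambiguous measurement range (UMR) should be long.
- The mean squared error (MSE) should be small.
- The sidelobes of the ambiguity function, which cause outliers, should be low.

The second aim pushes the frequencies to the band edges, and the third pushes them back. This paper finds the exact asymptotic exchange rate between the two, for ranges up to an exponential in $N$.

### A. Related work

Our starting point is Wei and Qi [1], who write the MMSE in terms of a quadratic form in the frequency spacings and prove two optimality theorems.

- For given spacings, the best order puts the small ones at the edges and the large ones in the middle [1, Thm. 3], [2]. They call this the *min-error* permutation.
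- If the range lies in $[-c/2B,c/2B]$, the best pattern consists of two tight clusters at the band edges [1, Thm. 4].

Without that prior knowledge they use prime spacings in min-error order. They describe this choice as heuristic and leave open the suppression of outliers without a search.

Geometric patterns [3], [4] reach an exponentially large UMR, but they crowd one band edge, which is poor for the MMSE. Randomly hopped frequencies reach the full UMR of the grid with high probability [5]. That paper leaves the joint treatment of range and accuracy to future work. Other designs rely on numerical optimization [6], [7] or on rules validated by experiment [8]. To our knowledge, none of these works gives an accuracy bound under a sidelobe constraint together with a pattern that meets it.

Several of our tools are known. The extremal function is the limit, due to van der Maas [10], of Dolph's Chebyshev pattern [9]. There it minimizes the beamwidth of a weighted array, and our use of its alternation points is in the same tradition. Random placement goes back to Lo [11]. Building thin sets with small Fourier coefficients from many primes is the idea of Ajtai *et al.* [12]; see also [13]. Our greedy step is the method of pessimistic estimators [14]. The variance constant for wrapped least squares appears in [15], and multiple thresholds in narrowband delay estimation were studied in [16].

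### B. Our work

The main result is Theorem 2. Under the grid conditions stated in the abstract, the least MMSE at sidelobe level $\rho=\operatorname{sech}A$, $0<A<\pi$, is

$$\Big(\frac{A}{\tanh A}+o(1)\Big)\,\mathrm{MMSE}_0 ,$$

where $\mathrm{MMSE}_0$ is the value for two clusters at the band edges. The optimization covers the spacings as well as their order, and the value in [1, Thm. 4] is the limit $A\to0$.

The lower bound, Theorem 1, holds for every finite $N$. Its equality case shows that the min-error ordering is asymptotically suboptimal at each of these sidelobe levels (Corollary 1).

Theorem 3 gives deterministic optimal patterns for sufficiently fine grids. One of them involves no search, which answers the question of [1] for large $N$.

Theorem 4 justifies the MMSE formula for the true least-squares (LS) error, outliers included. It requires a small enough growth rate of the range, and either a high carrier or a fitted carrier phase. Under these conditions Corollary 2 obtains the accuracy of [1, Thm. 4] on a search interval exponentially longer than $c/B$.

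*Notation:* $j=\sqrt{-1}$ and $e(z)=e^{2\pi jz}$. The symbol $[u]_{2\pi}$ is the reduction of $u$ to $(-\pi,\pi]$, and $\|z\|$ is the distance from $z$ to the nearest integer. $I_m$ is the modified Bessel function. For a measure $\mu$ we write $\hat\mu(t)=\int e^{jtx}d\mu(x)$. Limits refer to $N\to\infty$ unless stated otherwise.

## II. Problem Formulation and Performance Analysis

### A. System model

A *pattern* is a set $f_1<\dots<f_N$ in the band $[f_0,f_0+B]$, with $f_0>0$. Its mean frequency is $\bar f$. It is a *grid pattern* if every $f_i-f_0$ is a multiple of $\Delta f_{\min}=B/M$. The measured phases are

$$\varphi(i)=\big[2\pi f_iq_0/c+\theta_i\big]_{2\pi},$$

where $q_0$ is the true range, $c$ is the propagation speed, and the $\theta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The LS estimate $\hat q$ minimizes

$$S(q)=\sum_{i=1}^N\big[\varphi(i)-2\pi f_iq/c\big]_{2\pi}^2 \tag{1}$$

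over an interval $[0,L]$. We call $T=BL/c$ the number of resolution cells.

### B. MSE and outlier criteria

Put $x_i=2(f_i-f_0)/B-1\in[-1,1]$, with mean $\bar x$, and define

$$\kappa=\frac1N\sum_i(x_i-\bar x)^2,\qquad g(t)=\frac1N\sum_ie^{jtx_i}.$$

The quadratic form optimized in [1] equals $\sum_i(f_i-\bar f)^2=NB^2\kappa/4$. The MMSE of [1] is therefore

$$\mathrm{MMSE}=\frac{\mathrm{MMSE}_0}{\kappa},\qquad \mathrm{MMSE}_0=\frac{c^2\sigma^2}{\pi^2NB^2}. \tag{2}$$

We take (2) as a definition until Section III-C. Always $\kappa\le1$. When $M/N\to\infty$, the two-cluster pattern has $\kappa\to1$, but also $|g(\pi)|\to1$.

The ambiguity function at range offset $\Delta q$ is $|g(t)|^2$, with $t=\pi B\Delta q/c$. We count offsets of at least $c/B$ as outliers and define the peak sidelobe level

$$\mathrm{PSL}(T)=\max_{\pi\le t\le\pi T}|g(t)|.$$

For a grid pattern, $|g|$ is even and has period $\pi M$. Hence $\mathrm{PSL}(M/2)$ covers all offsets from $c/B$ to $c/\Delta f_{\min}-c/B$, that is, the whole UMR of the grid.

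### C. Lower bound on the MMSE

For $0<A\le\pi$ define

$$h(x)=\sum_{m\ge1}\frac{A^{2m}(1-x^2)^{m-1}}{4^m\,m!\,(m-1)!},\qquad 
\mu_A=\operatorname{sech}A\,\Big(\frac{\delta_{-1}+\delta_1}{2}+h(x)\,dx\Big)\quad\text{on }[-1,1].$$

The density $h$ is positive, even and strictly decreasing in $|x|$. Thus $\mu_A$ has an atom at each edge and a bell-shaped interior.

**Lemma 1** (van der Maas [10]). *The measure $\mu_A$ is a probability measure with variance $\tanh A/A$ and transform*

$$F_A(t)=\operatorname{sech}A\,\cos\sqrt{t^2-A^2}.$$

*Proof.* Let $\chi(u)=\cos\sqrt u$. For $m\ge1$,

$$(-1)^m\chi^{(m)}(t^2)=\frac1{4^m(m-1)!}\int_{-1}^1(1-x^2)^{m-1}\cos(tx)\,dx .$$

For $m=1$ both sides equal $\sin t/(2t)$. The induction step applies $-(2t)^{-1}d/dt$ and integrates by parts. Taylor expansion of $\chi$ about $t^2$ now gives

$$\chi(t^2-A^2)=\cos t+\int_{-1}^1h(x)\cos(tx)\,dx.$$

Finally, $F_A(0)=1$ and $-F_A''(0)=\tanh A/A$. ∎

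The function $F_A$ is 1-Lipschitz, and $|F_A|\le\operatorname{sech}A$ on $[A,\infty)$. Hence, for $\delta\ge0$,

$$|F_A(t)|\le\operatorname{sech}A+\delta\qquad(t\ge\pi-\delta). \tag{3}$$

**Lemma 2.** *For $k\ge1$ put*

$$t_k=\sqrt{A^2+k^2\pi^2},\qquad \beta_k=\frac{4\sinh A}{A}\,\frac{k^2\pi^2}{t_k^4}.$$

*Every probability measure $\mu$ on $[-1,1]$ satisfies*

$$\int x^2d\mu=\frac{\tanh A}{A}-\sum_{k\ge1}\beta_k\Big(\operatorname{sech}A-(-1)^k\operatorname{Re}\hat\mu(t_k)\Big). \tag{4}$$

*If $|\hat\mu(t_k)|\le\operatorname{sech}A$ for all $k$ and $\mu$ has variance $\tanh A/A$, then $\mu=\mu_A$.*

*Proof.* Let $\Omega(t)=\sin z/z$ with $z^2=t^2-A^2$. This is an even entire function with $\Omega(0)=\sinh A/A$. Its zeros are the points $\pm t_k$, and $\Omega'(t_k)=(-1)^kt_k/(k\pi)^2$.

Consider the circles $|t|=(n+\frac12)\pi$ for large $n$. On them $|\sin t|$ is at least a constant times $e^{|\operatorname{Im}t|}$, and one branch of $z$ equals $t+O(1/|t|)$. Since $|\hat\mu(t)|\le e^{|\operatorname{Im}t|}$, we get

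$$\hat\mu(t)/\Omega(t)=O(|t|)\quad\text{on these circles}. \tag{5}$$

So the residues of $\hat\mu(t)/(t^3\Omega(t))$ sum to zero. The residue at $\pm t_k$ is $(-1)^kk^2\pi^2\hat\mu(\pm t_k)/t_k^4$. The residue at $0$ is

$$\frac{1}{2\Omega(0)}\Big(-\int x^2d\mu-\frac{\Omega''(0)}{\Omega(0)}\Big).$$

Therefore

$$\int x^2d\mu=-\frac{\Omega''(0)}{\Omega(0)}+\sum_{k\ge1}(-1)^k\beta_k\operatorname{Re}\hat\mu(t_k).$$

Subtracting the same identity for $\mu_A$, where $F_A(t_k)=(-1)^k\operatorname{sech}A$, gives (4).

Under the last hypothesis, every term of the sum in (4) is nonnegative. Hence all the terms vanish and $\mu$ has mean zero. It follows that $\hat\mu-F_A$ vanishes at each $\pm t_k$, and to second order at $0$. The entire function $(\hat\mu-F_A)/(t^2\Omega)$ is $O(1/|t|)$ on the circles by (5), so it is identically zero. ∎

**Theorem 1.** *Let $0<A\le\pi$.*

1. *For every $N$ and every $T>2$, a pattern with $\mathrm{PSL}(T)\le\operatorname{sech}A$ satisfies*
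$$\kappa\le\frac{\tanh A}{A}+\frac{3}{2(T-2)} .$$
2. *If a sequence of patterns has $T\to\infty$, $\limsup\mathrm{PSL}(T)\le\operatorname{sech}A$ and $\kappa\to\tanh A/A$, then the empirical distribution of the $x_i$ converges weakly to $\mu_A$.*

*Proof.* Apply (4) to the empirical distribution, whose second moment is at least $\kappa$. For $k\le T-1$ we have $\pi\le t_k\le\pi T$, so the $k$th bracket is nonnegative. Every other bracket is at least $-1$. Moreover

$$\beta_k\le\frac{4\sinh\pi}{\pi^3k^2}<\frac{3}{2k^2},\qquad \sum_{k>T-1}\frac1{k^2}\le\frac1{T-2}.$$

This proves the first part. In the second part, every subsequential weak limit satisfies the last hypothesis of Lemma 2. ∎

*Remark:* Levels below $\operatorname{sech}\pi$, about $-21.3$ dB, are infeasible for large $T$. This is the classical bound of [9], [10]. To recover it, take $A=t_0=\pi$ and sum the residues of $\hat\mu(t)/(t(t^2-\pi^2)\Omega(t))$. The result is $1=\sum_{k\ge0}(-1)^k\beta_k'\operatorname{Re}\hat\mu(t_k)$, with positive weights $\beta'_k=O(k^{-2})$ of total $\cosh\pi$. Hence $\mathrm{PSL}(T)\ge\operatorname{sech}\pi-O(1/T)$.

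**Corollary 1.** *Consider patterns whose spacings are first nondecreasing and then nonincreasing, as they are in min-error order. If $0<A\le\pi$, $T\to\infty$ and $\limsup\mathrm{PSL}(T)\le\operatorname{sech}A$, then $\limsup\kappa<\tanh A/A$.*

*Proof.* Applying Theorem 1 with parameters slightly below $A$ gives $\limsup\kappa\le\tanh A/A$. If equality holds, the empirical distributions converge to $\mu_A$ along a subsequence. Their quantiles then converge to the quantile function $Q$ of $\mu_A$, which is continuous.

Fix a small $\zeta>0$. Take three consecutive blocks of $\lfloor\zeta N\rfloor$ spacings, centered at the middle of the list. By unimodality, each spacing in the middle block is at least the smaller of the two outer block maxima. So the middle block is at least as long as one of its neighbors. In the limit, by the symmetry of $\mu_A$,

$$Q(\tfrac12+\tfrac\zeta2)-Q(\tfrac12-\tfrac\zeta2)\ge Q(\tfrac12+\tfrac{3\zeta}2)-Q(\tfrac12+\tfrac\zeta2).$$

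This is impossible, because $h$ is strictly decreasing in $|x|$. ∎

*Remark:* This does not contradict [1, Thm. 3], which fixes the spacings and imposes no sidelobe constraint.

### D. Maximum range

**Proposition 1.** *If $\mathrm{PSL}(T)\le\rho$ with $0<\rho<1$, then $T<D^N$, where $D=\lfloor2\pi/\arccos\rho\rfloor+1$.*

*Proof.* Dirichlet's approximation theorem gives an integer $1\le n\le D^N$ with $\|nx_i/2\|<1/D$ for all $i$. Then $\operatorname{Re}g(\pi n)\ge\cos(2\pi/D)>\rho$, so $n>T$. ∎

## III. Frequency Design

Let $0<A\le\pi$, $0<\gamma\le\operatorname{sech}A$ and $T=T_N$. A sequence of $N$-frequency patterns is an *$(A,\gamma,T)$-design* if

$$\kappa\to\frac{\tanh A}{A},\qquad \mathrm{PSL}(T)\le\operatorname{sech}A+o(1),\qquad \max_{N\le t\le\pi T}|g(t)|\le\gamma+o(1).$$

The last condition, vacuous if $\pi T<N$, allows the distant sidelobes to be lower than the near ones.

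### A. Frequency design over the whole UMR

For $0<\gamma<1$ put

$$R(\gamma)=\sup_{\lambda>0}\{\lambda\gamma-\ln I_0(\lambda)\}.$$

This function is finite and convex, hence continuous. Since $\ln I_0(\lambda)\le\lambda^2/4$, we have $R(\gamma)\ge\gamma^2$.

**Proposition 2.** *Let $0<A\le\pi$, $0<\gamma\le\operatorname{sech}A$ and $0<r<R(\gamma)$. If $M/N\to\infty$ and $M\le e^{rN}$, there is an $(A,\gamma,M/2)$-design made of grid patterns.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $0<A<\pi$, $\rho=\operatorname{sech}A$ and $0<r<R(\rho)$. Suppose that $M/N\to\infty$ and $M\le e^{rN}$. Then, for large $N$, there are grid patterns with $\mathrm{PSL}(M/2)\le\rho$, and*

$$\lim_{N\to\infty}\ \min_{\mathrm{PSL}(M/2)\le\rho}\ \frac{\mathrm{MMSE}}{\mathrm{MMSE}_0}=\frac{A}{\tanh A}.$$

*The normalized frequencies of the minimizers converge in distribution to $\mu_A$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, choose $A'\in(A,\pi)$ close enough to $A$ that $r<R(\operatorname{sech}A')$. Apply Proposition 2 with $A'$ and $\gamma=\operatorname{sech}A'<\rho$. Its patterns are feasible for large $N$ and have $\kappa\to\tanh A'/A'$. Now let $A'\downarrow A$. The last assertion is part 2 of Theorem 1. ∎

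*Remark:* By Proposition 1, some exponential bound on $M$ is necessary. As $\rho\to1$, we have $\ln D=\frac12\ln\frac1{1-\rho}+O(1)$. Taking $\lambda=1/(1-\rho)$ and using $I_0(\lambda)=O(e^\lambda/\sqrt\lambda)$ gives $R(\rho)\ge\frac12\ln\frac1{1-\rho}-O(1)$. In this limit, the rate in Theorem 2 is therefore optimal up to an additive constant.

### B. Algorithm

Proposition 2 is probabilistic. Table I gives a deterministic alternative. It places one narrow cluster at each quantile of $\mu_A$ and gives every cluster its own prime denominator.

**Table I. The prime-denominator method**

> The inputs are $N$, $A$ and $\gamma$. Version C is in closed form. Version G is greedy and also takes a rate $0<r<2\gamma^3/27$.
>
> 1. In version C put $\varepsilon=\gamma/2$. In version G put $\lambda=2\gamma/3$ and $\varepsilon=(\gamma-\lambda-2r/\lambda^2)/3>0$.
> 2. For an integer $J\ge2$ put $P=\lceil J\ln^2J\rceil$. Let $p_1<\dots<p_J$ be the first $J$ primes not below $P$, and put $K=\lceil p_J/\varepsilon\rceil$.
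> 3. Choose $s_1,\dots,s_n\in\{0,\dots,K-1\}$ as follows.
>    - *Version C.* Take $n=K$ and $s_m=m-1$.
>    - *Version G.* Let $\theta$ run over $\lceil2\pi K/\varepsilon\rceil+1$ equally spaced points from $1/(2p_J)$ to $1-1/(2p_J)$. Let $\phi$ run over $\lceil2\pi/\varepsilon\rceil$ equally spaced angles. If $Z$ is the number of pairs $(\theta,\phi)$, take $n=\lceil2\lambda^{-2}\ln Z\rceil$. For $m=1,\dots,n$ in turn, choose $s_m$ to minimize
> $$\Phi_m=\sum_{\theta,\phi}\exp\Big(\lambda\sum_{i\le m}\cos(2\pi s_i\theta-\phi)\Big).$$
> 4. Use the largest $J$ with $Jn\le N$. Put $w=J^{-1/2}$, and let $a_l$ be the quantile of $\mu_A$ at level $(l-\frac12)/J$. Define
> $$x_{l,m}=(1-w)a_l+\frac{wP}{K}\,\frac{s_m}{p_l}\qquad(l\le J,\ m\le n).$$
> 5. Add $N-Jn$ arbitrary points of $[-1,1]$. Move each point in turn to the nearest unused grid point.

**Theorem 3.** *Fix $0<A\le\pi$ and $0<\gamma\le\operatorname{sech}A$. On any grids with $M\ge N^2T$, Table I produces an $(A,\gamma,T)$-design in the following cases.*

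1. *Version C, with $T=\exp(\gamma^{3/2}\sqrt N/3)$.*
2. *Version G, with $T=e^{rN}$ and fixed $0<r<2\gamma^3/27$. The number of arithmetic operations and elementary function evaluations is polynomial in $N$.*

*Proof.* See Appendix B. ∎

*Remark:* The period of the prime-based pattern in [1] is proportional to the sum of its primes. Here the range is a fixed power of their product.

### C. MSE of the LS estimator

Let $p_\sigma$ be the density of $\vartheta=[\theta_1]_{2\pi}$, and put

$$b=1-2\pi p_\sigma(\pi),\qquad v=\frac{\mathbf E\,\vartheta^2}{b^2}.$$

The constant $v$ accounts for phase wrapping, and $v/\sigma^2\to1$ as $\sigma\to0$. We say that the *carrier phase is fitted* if (1) is also minimized over a phase offset common to all frequencies.

**Theorem 4.** *For each $\sigma>0$ there is $r_\sigma>0$ with the following property. Take an $(A,\gamma,T)$-design with $\gamma\le\frac12$ and $2\le T\le e^{r_\sigma N}$, and search over $[0,L]$ with $L=Tc/B$. Then the following hold uniformly for $q_0\in[c/B,L-c/B]$.*

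1. *The outlier probability $\mathbf P(|\hat q-q_0|\ge c/B)$ is exponentially small in $N$.*
2. *If $\bar f/(B\sqrt N)\to\infty$, or if the carrier phase is fitted, then*
$$\mathbf E(\hat q-q_0)^2=(1+o(1))\,\frac{v}{\sigma^2}\,\frac{A}{\tanh A}\,\mathrm{MMSE}_0 .$$
3. *If $\bar f\ln N/(B\sqrt N)\to0$ and the carrier phase is not fitted, then*
$$\mathbf E(\hat q-q_0)^2=(1+o(1))\,\frac{c^2v}{4\pi^2\sum_if_i^2}.$$

*Proof.* See Appendix C. ∎

*Remark:* With $v$ in place of $\sigma^2$, parts 2 and 3 are the moderate- and high-SNR formulas that [1] derives by perturbation analysis. For these designs the switch between them occurs at $\bar f/B\approx\sqrt N$, up to a logarithmic factor.

**Corollary 2.** *Fix $\sigma$ and put $r_0=\min\{r_\sigma,1/109\}$. Assume that $f_0/(B\sqrt N)\to\infty$ or that the carrier phase is fitted. Let $q_0$ be at least $c/B$ from the ends of the search interval.*

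1. *If $M/N\to\infty$ and $M\le e^{r_0N}$, there are grid patterns whose LS error on $[0,c/(2\Delta f_{\min})]$ has mean square $(1+o(1))(v/\sigma^2)\,\mathrm{MMSE}_0$.*
2. *Fix $\delta>0$ and let $M\ge N^2e^{r_0N}$. For a suitable $A$ and all large $N$, version G gives mean square at most $(1+\delta)(v/\sigma^2)\,\mathrm{MMSE}_0$ on $[0,e^{r_0N}c/B]$.*

*Proof.* Take $\gamma=\frac12$, so that $r_0<2\gamma^3/27<R(\gamma)$. For every $A>0$ with $\operatorname{sech}A\ge\frac12$, Proposition 2 and Theorem 3 supply designs to which Theorem 4 applies. Since $A/\tanh A\to1$ as $A\to0$, the second part follows. For the first part, use the design with $A=1/k$ when $N_k\le N<N_{k+1}$, where $N_k$ grows sufficiently fast. ∎

## IV. Comparison of Design Methods

Consider the prime-based min-error method of [1], with the first $N-1$ primes scaled to fill the band. The $k$th prime is asymptotic to $k\ln k$. So the frequency of rank $uN/2$ from the nearer edge lies at distance $(u^2+o(1))B/2$ from that edge, and

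$$\kappa\to\int_0^1(1-u^2)^2du=\frac8{15}.$$

Table II compares the methods.

**Table II. Limiting performance**

| Pattern | $\mathrm{MMSE}/\mathrm{MMSE}_0$ | Range in units of $c/B$ |
|---|---|---|
| Equal spacing | $3$ | period $N-1$ |
| Prime-based min-error [1] | $15/8$ | period $\sim\frac12N^2\ln N$ |
| Two clusters [1, Thm. 4] | $1$ | $1$ |
| Theorem 2 | $A/\tanh A$ | $e^{rN}$, $r<R(\operatorname{sech}A)$ |
| Table I, version C | $A/\tanh A$ | $\exp(\gamma^{3/2}\sqrt N/3)$ |
| Table I, version G | $A/\tanh A$ | $e^{rN}$, $r<2\gamma^3/27$ |

For $A=0.5,\ 1,\ 2,\ 3$, the sidelobe levels are $-1.0,\ -3.8,\ -11.5,\ -20.1$ dB. The corresponding MMSE factors are $1.08,\ 1.31,\ 2.07,\ 3.01$. Under its hypotheses, Corollary 2 removes the whole $2.7$ dB loss of the prime-based method, while the range grows from polynomial to exponential. The price is a higher level of the near sidelobes.

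## V. Conclusion and Discussion

The results can be summarized as follows.

- Under the grid conditions of Theorem 2, a sidelobe level $\operatorname{sech}A$ over the whole UMR costs asymptotically the factor $A/\tanh A$ in MMSE.
- The optimal distribution has a cluster at each edge and a bell-shaped interior. No min-error ordering approaches it.
- On fine enough grids, deterministic patterns attain the limit, and one of them is in closed form.
- Under the hypotheses of Corollary 2, the prior knowledge required in [1, Thm. 4] is asymptotically unnecessary.

The lower bound holds for every $N$, but the constructions are asymptotic, and we report no simulation or field test. The rate $r_\sigma$ is small and has not been optimized. Three questions remain open: the largest rate allowed in Theorem 2, the trade-off for bounded $M/N$, and the MSE between the two regimes of Theorem 4.

## Appendix A: Proof of Proposition 2

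Put $w=N^{-1/2}+(N/M)^{1/2}\to0$ and $W=\lceil wM\rceil$. Draw independent variables $X_i\sim\mu_A$ and $U_i$ uniform on $\{0,\dots,W-1\}$. Set

$$V_i=\lfloor(M-W)(1+X_i)/2\rfloor,\qquad k_i=V_i+U_i,\qquad x_i=2k_i/M-1 .$$

Then $0\le k_i\le M$ and $x_i=X_i+O(w)$. Hence $\kappa\to\tanh A/A$ in probability.

Write $\tau=t/(\pi M)\in[1/M,1/2]$ and $G(\tau)=N^{-1}\sum_ie(\tau k_i)$, so that $|g(t)|=|G(\tau)|$. Since $|G'|\le2\pi M$, it suffices to bound $G$ at the multiples of $1/(MN)$ in this interval. Call such a point *major* if $\|m\tau\|\le N/W$ for some $1\le m\le N$, and *minor* otherwise. We use repeatedly the geometric-sum bound

$$|\mathbf E\,e(zU_1)|\le\frac1{2W\|z\|}. \tag{6}$$

*The mean.* For $\tau\le W^{-1/2}$, independence and (3) give

$$|\mathbf EG(\tau)|\le|F_A(t(1-W/M))|+2\pi\tau\le\operatorname{sech}A+o(1).$$

For $\tau>W^{-1/2}$, the mean is $o(1)$ by (6). For $t\ge N/2$, (6) also gives $|\mathbf EG(\tau)|\le\pi/(2wt)=o(1)$.

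*Major points.* For each $m$, the condition $\|m\tau\|\le N/W$ confines $\tau$ to $m+1$ intervals of length $2N/(mW)$. Since $M/W\le\sqrt N$, there are $O(N^4)$ major points. At each of them, Hoeffding's inequality gives

$$\mathbf P\big(|G-\mathbf EG|>N^{-1/4}\big)\le4e^{-\sqrt N/4}.$$

So, with probability $1-o(1)$, all major points satisfy $|G|\le\operatorname{sech}A+o(1)$, and those with $t\ge N/2$ satisfy $|G|=o(1)$.

*Minor points.* Choose $\lambda>0$ with $\lambda\gamma-\ln I_0(\lambda)>r$. Expand $e^{\lambda\cos u}=\sum_{m\in\mathbb Z}I_{|m|}(\lambda)e^{jmu}$. The coefficients are positive and sum to $e^\lambda$. By (6), at every minor point and for every $\phi$,

$$\mathbf E\,e^{\lambda\cos(2\pi\tau k_1-\phi)}\le I_0(\lambda)+\frac{e^\lambda}{2N}+2\sum_{m>N}I_m(\lambda)=I_0(\lambda)+o(1).$$

Chernoff's bound therefore gives a constant $r'>r$ such that, for large $N$,

$$\mathbf P\big(\operatorname{Re}e^{-j\phi}G(\tau)\ge\gamma\big)\le e^{-r'N}.$$

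Take a union bound over at most $MN$ points and $N$ equally spaced angles. With probability $1-o(1)$, all minor points satisfy $|G|\le\gamma/\cos(\pi/N)=\gamma+o(1)$.

*Repetitions.* The expected number of pairs $i<l$ with $k_i=k_l$ is at most $N^2/(2W)=o(N)$. Thus some outcome satisfies all the bounds above and has only $o(N)$ repetitions. Move the repeated points to unused grid points. This changes $\kappa$ by $o(1)$ and changes $g$ by $o(1)$ uniformly. ∎

## Appendix B: Proof of Theorem 3

Since $P/(J\ln P)\to\infty$, the prime number theorem gives $p_J/P\to1$. Hence $K\sim P/\varepsilon$ and $\ln K\sim\ln P\sim\ln J$. In version C we have $n\sim\varepsilon^{-1}J\ln^2J$, and in version G we have $n\sim2\lambda^{-2}\ln J$. In both cases $Jn\sim N$, so the extra points in step 5 change $\kappa$ and $g$ by $o(1)$.

Rounding moves each point by at most $N+1$ grid steps. For $t\le\pi T$, this changes each phase by $O(NT/M)=O(1/N)$. It is therefore enough to study the points $x_{l,m}$, which lie in $[-1,1]$.

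*The inner sum.* Put $H(\theta)=n^{-1}\sum_me(s_m\theta)$, so that $|H'|\le2\pi K$. We claim that

$$|H(\theta)|\le\eta\quad\text{whenever}\quad\|\theta\|\ge\frac1{2p_J}, \tag{7}$$

with $\eta=\varepsilon$ in version C and $\eta=\lambda+3\varepsilon$ in version G.

In version C, $|H(\theta)|\le1/(2K\|\theta\|)\le\varepsilon$.

In version G, let $s$ be uniform on $\{0,\dots,K-1\}$. The same bound gives $|\mathbf E\cos(2\pi s\theta-\phi)|\le\varepsilon$ for every test pair. By Hoeffding's lemma,

$$\mathbf E\exp\big(\lambda\cos(2\pi s\theta-\phi)\big)\le e^{\lambda\varepsilon+\lambda^2/2}.$$

The greedy choice is no worse than the average choice, so $\Phi_n\le Ze^{n(\lambda\varepsilon+\lambda^2/2)}$. Every test pair therefore satisfies

$$\operatorname{Re}e^{-j\phi}H(\theta)\le\varepsilon+\frac\lambda2+\frac{\ln Z}{n\lambda}\le\lambda+\varepsilon.$$

Passing to all $\phi$, and then to all admissible $\theta$, costs at most $\varepsilon$ each time. This proves (7).

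The pattern has the transform

$$g(t)=\frac1J\sum_{l=1}^Je^{jt(1-w)a_l}H(u/p_l),\qquad u=\frac{twP}{2\pi K}.$$

*The case $u\ge\frac12$.* Put $z=\lfloor u+\frac12\rfloor$. For $t\le\pi T$ we have $1\le z\le T$. If $p_l\nmid z$, then $\|u/p_l\|\ge1/(2p_l)$ and (7) applies. At most $\ln T/\ln P$ of the primes divide $z$. Hence

$$|g(t)|\le\eta+\frac{\ln T}{J\ln P}.$$

In version C, $J\ln P\sim\sqrt{\gamma N/2}$, and the bound tends to $(\frac12+\frac{\sqrt2}3)\gamma<\gamma$. In version G, $J\ln P\sim\lambda^2N/2$, and the bound tends to $\lambda+3\varepsilon+2r/\lambda^2=\gamma$.

*The case $u<\frac12$.* Here $t=O(\sqrt J)$, so $t<N$ for large $N$. Also

$$|H(u/p_l)-H(u/P)|\le\pi\frac KP\Big(1-\frac P{p_J}\Big)=o(1).$$

The quantile function of $\mu_A$ has total variation $2$. Averaging a $t$-Lipschitz function over the $a_l$ therefore gives its $\mu_A$-integral to within $2t/J$. For $t\ge\pi$, (3) now yields

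$$|g(t)|\le|F_A((1-w)t)|+2t/J+o(1)\le\operatorname{sech}A+o(1).$$

Finally, $x_{l,m}=a_l+O(w)$, so $\kappa\to\tanh A/A$.

The greedy step takes $O(nKZ)=O(K^2\ln K)$ operations, and $K=O(N\ln N)$ in version G. Quantiles accurate to $1/J$ suffice for the argument, and numerical integration provides them in polynomial time. ∎

## Appendix C: Proof of Theorem 4

Constants may depend on $\sigma$ and $A$, except that $a$ and $a_1$ below depend only on $\sigma$. An event is *negligible* if its probability decays faster than every power of $N$.

*Step 1: the mean loss.* Let $\vartheta_i=[\theta_i]_{2\pi}$ and $\ell(u)=[u]_{2\pi}^2$. The function $\ell$ is $2\pi$-Lipschitz, and $\ell(u)\le\frac{\pi^2}2(1-\cos u)$. Put

$$\bar\ell(u)=\mathbf E\,\ell(\vartheta-u)-\mathbf E\,\ell(\vartheta).$$

This function is smooth, even and $2\pi$-periodic, with $\bar\ell''(u)=2-4\pi p_\sigma(\pi-u)$.

By the Jacobi triple product, $p_\sigma$ is strictly decreasing on $[0,\pi]$. Hence $b>0$, and $\bar\ell'$ is strictly concave on $[0,\pi]$. Since $\bar\ell'$ vanishes at both ends, it is positive in between. So there is $a>0$ with

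$$\bar\ell(u)\ge a(1-\cos u),\qquad \bar\ell(u)=bu^2+O(u^4). \tag{8}$$

Put $y_i=x_i-\bar x$ and $u_i=\psi+ty_i$. Define

$$\Lambda(\psi,t)=\sum_i\big(\ell(\vartheta_i-u_i)-\ell(\vartheta_i)\big),\qquad d(\psi,t)=\sum_i(1-\cos u_i)\ge N(1-|g(t)|).$$

With $t=\pi B(q-q_0)/c$ and $\nu=2\bar f/B$, we have $S(q)-S(q_0)=\Lambda(\nu t,t)$. Thus the estimator minimizes $\Lambda$ subject to $\psi=[\nu t]_{2\pi}$. If the carrier phase is fitted, $\psi\in(-\pi,\pi]$ is free. In both cases the minimizer $(\hat\psi,\hat t)$ satisfies $\Lambda\le0$ and $|\hat t|\le\pi T$.

*Step 2: localization.* The $i$th summand of $\Lambda$ has modulus at most $2\pi|[u_i]_{2\pi}|$, and $\mathbf E\Lambda\ge ad$ by (8). Hoeffding's inequality gives

$$\mathbf P(\Lambda\le ad/2)\le e^{-a_1d},\qquad a_1=\frac{a^2}{16\pi^4}.$$

On a square of side $N^{-2}$, $\Lambda$ varies by $O(1/N)$. Consider a region on which $|\psi|\le\pi$, $|t|\le t_{\max}$ and $d\ge d_0$, where $t_{\max},d_0\ge1$. Taking one point of the region from each square that meets it gives

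$$\mathbf P\big((\hat\psi,\hat t)\text{ lies in the region}\big)=O\big(N^4t_{\max}e^{-a_1d_0}\big). \tag{9}$$

Set $r_\sigma=a_1/10$ and $\rho_0=(1+\operatorname{sech}A)/2$. We apply (9) to three regions.

- For $N\le|t|\le\pi T$, we have $d\ge N/3$ when $N$ is large. The probability of this region, even after multiplication by $T^2$, is $O(N^4T^3e^{-a_1N/3})$. This is exponentially small.
- For $\pi\le|t|\le\min\{N,\pi T\}$, we have $d\ge(1-\rho_0)N$. The probability is again exponentially small. Together with the previous case, this proves part 1.
- For $|t|\le\pi$, we show below that $d\ge c_1N(\psi^2+\kappa t^2)$ for a constant $c_1>0$.

Put $\varepsilon_0=(1-\rho_0)/2$. If $\pi-\varepsilon_0\le|t|\le\pi$, then $|g(t)|\le\rho_0+\varepsilon_0<1$, because $g$ is 1-Lipschitz. If $|t|\le\pi-\varepsilon_0$, then $|t(x_i-x_l)|\le2\pi-2\varepsilon_0$, and so

$$1-|g(t)|^2=\frac1{N^2}\sum_{i,l}\big(1-\cos t(x_i-x_l)\big)\ge c_2\kappa t^2$$

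for a constant $c_2>0$. Since $\kappa$ is bounded below, $d$ is at least a constant times $Nt^2$ throughout $|t|\le\pi$. Furthermore, $|\psi|\le|[u_i]_{2\pi}|+2|t|$ gives $N\psi^2\le\pi^2d+8Nt^2$. These two bounds prove the claim.

Let $\delta_N=\ln N/\sqrt N$ and $\mathcal B=\{\psi^2+\kappa t^2\le\delta_N^2\}$. By (9), the minimizer lies in $\mathcal B$ except on a negligible event.

*Step 3: quadratic approximation.* Put

$$\xi_i=\ell(\vartheta_i-u_i)-\ell(\vartheta_i)+2\vartheta_iu_i.$$

Then $\mathbf E\xi_i=\bar\ell(u_i)$ and $|\xi_i|\le4\pi|u_i|$. Also $\xi_i=u_i^2$ unless $\vartheta_i$ is within $|u_i|$ of $\pm\pi$. On $\mathcal B$ we have $u_i=O(\delta_N)$, so $\operatorname{Var}\xi_i=O(\delta_N^3)$. At each point of $\mathcal B$, Bernstein's inequality gives

$$\mathbf P\Big(\Big|\sum_i(\xi_i-\mathbf E\xi_i)\Big|>N^{-1/8}\Big)\le2\exp\big(-c_3N^{1/4}/\ln^3N\big)$$

for a constant $c_3>0$. The sum is $O(N)$-Lipschitz in $(\psi,t)$, so a net of mesh $N^{-2}$ makes the estimate uniform.

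Define

$$\psi^*=\frac1{bN}\sum_i\vartheta_i,\qquad t^*=\frac1{bN\kappa}\sum_iy_i\vartheta_i.$$

Use (8) and $\sum_iy_i=0$. Outside a negligible event, uniformly on $\mathcal B$,

$$\Lambda(\psi,t)=bN\big[(\psi-\psi^*)^2+\kappa(t-t^*)^2\big]-bN(\psi^{*2}+\kappa t^{*2})+O(N^{-1/8}). \tag{10}$$

By Hoeffding's inequality, we may also assume $\psi^{*2}+\kappa t^{*2}\le\delta_N^2/4$.

*Step 4: the MSE.* The variables $\psi^*$ and $t^*$ are bounded, centered and uncorrelated. Their variances are $v/N$ and $v/(N\kappa)$. The event $|\hat t|>N$ contributes an exponentially small amount to $\mathbf E\hat t^2$, by Step 2. Elsewhere $\hat t^2\le N^2$. The exceptional events therefore contribute less than any power of $1/N$ to the second moments below.

*Part 2.* If $\nu/\sqrt N\to\infty$, choose $t'$ with $[\nu t']_{2\pi}=\psi^*$ and $|t'-t^*|\le\pi/\nu$. If the carrier phase is fitted, take $t'=t^*$. In either case $(\psi^*,t')$ is feasible and lies in $\mathcal B$. Comparing it with the minimizer in (10) gives $N(\hat t-t^*)^2=o(1)$, uniformly outside the exceptional events. Hence

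$$\mathbf E\hat t^2=(1+o(1))\frac{v}{N\kappa}.$$

Multiplication by $(c/\pi B)^2$ gives part 2.

*Part 3.* Now $\nu\delta_N\to0$, so the feasible points of $\mathcal B$ are exactly those on the line $\psi=\nu t$. On this line the quadratic in (10) is $bN(\nu^2+\kappa)(t-t^\circ)^2$ plus a constant, where

$$t^\circ=\frac{\nu\psi^*+\kappa t^*}{\nu^2+\kappa}.$$

The point $(\nu t^\circ,t^\circ)$ is the orthogonal projection of $(\psi^*,t^*)$ onto the line, in the norm defining $\mathcal B$. It therefore lies in $\mathcal B$, and (10) gives $N(\nu^2+\kappa)(\hat t-t^\circ)^2=o(1)$. Thus

$$\mathbf E\hat t^2=(1+o(1))\frac{v}{N(\nu^2+\kappa)}.$$

Since $\sum_if_i^2=NB^2(\nu^2+\kappa)/4$, part 3 follows. ∎
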